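# Policy Optimization in Nonzero-sum Linear Quadratic Deep Structured Games: Global Convergence above a Sharp Population Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider infinite-horizon linear quadratic (LQ) games in which $n$ players interact through their average state and action. Roudneshin, Arabneydi and Aghdam state that plain and natural policy gradient converge globally in these games, assuming that a unique equilibrium exists. We show that both methods can fail, and we introduce a corrected gradient. For players coupled through their costs, the resulting algorithm converges from every stable policy to an exact subgame perfect Nash equilibrium, whose existence is part of the conclusion. It suffices that $n\ge100\chi\min\{2d_x,2+\ln\tau\}$, where $\chi$ measures the cost coupling, $d_x$ is the state dimension and $\tau$ is an effective horizon. Thus one threshold serves all stabilizable dynamics and all discount factors. After a warm-up, every iteration halves the error. The threshold is optimal up to an absolute constant, and a model-free version finds an $\varepsilon$-Nash equilibrium in $\tilde O(1/\varepsilon)$ episodes. For scalar actions and controllable, arbitrarily coupled dynamics, we prove existence and convergence of a continuation method for every $n\ge2$.

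## I. Introduction

Policy gradient is a basic tool of multi-agent reinforcement learning, and LQ models are its usual theoretical test. Global convergence is known for one controller [3] and for zero-sum games [4], whereas nonzero-sum equilibria can repel the iterates [5]. On a finite horizon, convergence is recovered under sufficient noise [6], under diagonal dominance [7], or for distributed policies with a potential structure [8]. On an infinite horizon, recent guarantees are local [9], [10], or assume an additional inequality between gradients over the policy space [11]. See [9] for a review, including the scalar case.

Deep structured games [2] are attractive because their equilibria are described by two gains, whatever the number of players. The closest work to ours is [1], whose model we use. In [1]: (a) existence and uniqueness of a solution to a non-standard Riccati equation are assumed; (b) the conclusion bounds a cost difference, which does not measure the distance to equilibrium; (c) the rate depends polynomially on the system parameters; and (d) no explicit sample complexity is given. Moreover, Theorem 2 of [1] is false as stated (Example 1). Here, for players coupled through their costs: (a′) existence follows from an explicit inequality; (b′) both the gains and the incentives to deviate converge; (c′) the rate after the warm-up is $1/2$; and (d′) $\tilde O(1/\varepsilon)$ episodes suffice.

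Our analysis perturbs the open-loop equilibrium. For monotone continuous-time games, closed-loop and open-loop equilibria are compared in [12], and large-population LQ Nash systems are studied in [13]. Those works concern existence and limits rather than learning. We also use Hewer's iteration [14], the Hankel bound of Boyd and Doyle [15], the logarithmic growth of triangular truncation [16], and probability-one homotopies [17].

Section II states the problem and Section III contains the results. Section IV gives two counterexamples, and Section V concludes.

## II. Problem Formulation

We write $|x|_P^2=x^\top Px$, and $\langle\cdot,\cdot\rangle$ for the standard inner product of square-summable sequences. The notation $\tilde O$ hides logarithmic factors.

There are $n\ge2$ players with states $x^i_t\in\mathbb R^{d_x}$ and actions $u^i_t\in\mathbb R^{d_u}$, whose averages are $\bar x_t$ and $\bar u_t$. For $t\ge0$,
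$$x^i_{t+1}=Ax^i_t+Bu^i_t+\bar A\bar x_t+\bar B\bar u_t+w^i_t .$$
The noise has zero mean, is i.i.d. in time and is independent of the initial states. Both have finite second moments and may be correlated across players. Given $\gamma\in(0,1)$, player $i$ minimizes $\mathbb E\sum_t\gamma^tc^i_t$, where, with symmetric weights,
$$c^i=x^{i\top}Qx^i+2x^{i\top}S^x\bar x+\bar x^\top\bar Q\bar x+u^{i\top}Ru^i+2u^{i\top}S^u\bar u+\bar u^\top\bar R\bar u .$$

Under the policy $\theta=(K_1,K_2)$, every player uses $u^i=-K_1(x^i-\bar x)-K_2\bar x$. Put
$$(A_1,B_1)=\sqrt\gamma\,(A,B),\qquad (A_2,B_2)=\sqrt\gamma\,(A+\bar A,B+\bar B),\qquad L_b=A_b-B_bK_b .$$
The policy is *stable* if $L_1$ and $L_2$ have spectral radius below one.

A stable policy is a *subgame perfect Nash equilibrium* (SPNE) if, from every joint state, no player gains by deviating. A deviation may be nonlinear and may use the history of all players. It must keep the discounted second moments of states and actions finite, which is no restriction when $c^i$ is positive definite. A policy is *$\varepsilon$-Nash* if no deviation gains more than $\varepsilon$ under the given initial distribution.

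**Problem 1.** Without assuming that an SPNE exists, find model-based and model-free policy updates that converge to one from every stable initial policy.

### A. Main challenges and contributions

There are two difficulties. First, the vector field followed in [1] differentiates one player's cost with the other players held fixed. It is not the gradient of the cost of the common policy, so the descent argument of [3] does not apply. We correct this field by an invertible linear map, which preserves its zeros.

Second, perturbation bounds in Euclidean norms deteriorate with the stability margin. We measure gains by their energy along closed-loop trajectories. The dynamics then enter through a single factor, at most $2d_x$, and we prove that this factor cannot be removed.

## III. Main Results

We use the gauge transformation of [2]. Fix a player $i$, called the learner. Mode 1 is $(x^i-\bar x,u^i-\bar u)$ and mode 2 is $(\bar x,\bar u)$. From now on, signals at time $t$ are multiplied by $\gamma^{t/2}$, so the state $x_{b,t}$ of mode $b$ has dynamics $(A_b,B_b)$.

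The learner's cost has weight $C=[C_{ab}]$, with blocks $C_{ab}=\operatorname{diag}(Q_{ab},R_{ab})$ given by
$$C_{11}=\operatorname{diag}(Q,R),\qquad C_{12}=C_{21}=\operatorname{diag}(Q+S^x,R+S^u),$$
$$C_{22}=\operatorname{diag}(Q+2S^x+\bar Q,\;R+2S^u+\bar R).$$
Let $p_1=1-1/n$ and $p_2=1/n$. For stable $\theta$, define $M_{ab}$ and $E=(E_1,E_2)$ by
$$M_{ab}=Q_{ab}+K_a^\top R_{ab}K_b+L_a^\top M_{ab}L_b,\qquad E_b=\sum_ap_a(R_{ab}K_b-B_a^\top M_{ab}L_b).$$
Up to a factor 2, $E$ is the learner's natural gradient [1, Lemma 1].

Let $\mathcal O_bx+\mathcal N_bv$ be the noiseless state-action trajectory of mode $b$ that starts at $x$ and uses the input $u_t=-K_bx_t+v_t$.

**Lemma 1 (Unilateral deviations).** For stable $\theta$,
$$\sum_ap_a\langle\mathcal N_av,C_{ab}\mathcal O_bx\rangle=-\sum_tv_t^\top E_bL_b^tx. \tag{1}$$
If the learner adds an adapted, square-integrable sequence $v$ to its policy, its cost changes by
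$$\mathbb E\Big[H(v)-2\sum_tv_t^\top(E_1x_{1,t}+E_2x_{2,t})\Big],\qquad H(v)=\sum_{a,b}p_ap_b\langle\mathcal N_av,C_{ab}\mathcal N_bv\rangle, \tag{2}$$
where $x_{b,t}$ are the states without deviation. Hence an SPNE satisfies $E=0$. Conversely, $E=0$ and $H\ge0$ imply that $\theta$ is an SPNE.

*Proof.* If $v$ is an impulse at time 0, then $\langle\mathcal N_av,C_{ab}\mathcal O_bx\rangle=v_0^\top(B_a^\top M_{ab}L_b-R_{ab}K_b)x$. Time invariance and linearity give (1).

A deviation adds $p_b\mathcal N_bv$ to mode $b$. Expand the cost and use (1), noting that noise entering after $v_t$ is chosen has zero conditional mean. This gives (2). Every admissible deviation has this form, and small impulses from arbitrary initial states show that $E=0$ is necessary. ∎

### A. Model-based solution using policy optimization

Define $C_b=p_1C_{1b}+p_2C_{2b}=:\operatorname{diag}(Q_b,R_b)$.

**Assumption 1.** $\bar A=0$, $\bar B=0$, the pair $(A_1,B_1)$ is stabilizable, and $C_1,C_2\succ0$.

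Both modes now have the same dynamics, so we also index $L,\mathcal O,\mathcal N$ by the gain. For stable $K$, let
$$P_b(K)=Q_b+K^\top R_bK+L_K^\top P_b(K)L_K,\qquad F_b(K)=R_b+B_1^\top P_b(K)B_1 .$$
Let $K_b^\circ$ be the optimal regulator gain for the weight $C_b$, with associated matrices $P_b^\circ$ and $F_b^\circ$. The policy $\theta^\circ=(K_1^\circ,K_2^\circ)$ generates the open-loop equilibrium. It is generally not an SPNE.

Let $\alpha$ and $\beta$ be the smallest and largest eigenvalues of $C_1^{-1}C_2$, and set
$$\kappa=\sqrt{\beta/\alpha},\qquad \sigma=\max_b\|C_b^{-1/2}(C_{2b}-C_b)C_b^{-1/2}\|,\qquad \chi=\kappa(1+\sigma)-1,$$
$$\tau=\max_b\lambda_{\max}(Q_b^{-1}P_b^\circ),\qquad \Lambda=\min\{2d_x,\;2+\ln\tau\}.$$

**Assumption 2.** $n\ge100\,\chi\Lambda$.

**Remark 1.** The index $\chi$ does not involve $A$, $B$ or $\gamma$, and $n\ge200\chi d_x$ always suffices. Since $\chi$ vanishes with the coupling weights, weakly coupled games are covered for every $n\ge2$. For fixed weights with $C_{11},C_{12}\succ0$, it stays bounded as $n\to\infty$. Couplings of any strength are then covered for large $n$.

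Define the *corrected gradient*
$$\tilde E_b=E_b+B_1^\top X_bL_b,\qquad X_b=(K_1-K_b)^\top E_b+L_b^\top X_bL_b .$$
The algorithm uses two Gauss–Newton updates, each applied to $b=1,2$ simultaneously.

- **Warm-up**, for the first $k_0$ iterations:
$$K_b^+=K_b-F_b(K_b)^{-1}E_b(K_b,K_b). \tag{3}$$
- **Corrected policy gradient**, afterwards:
$$K_b^+=K_b-F_b(K_b)^{-1}\tilde E_b(K_1,K_2). \tag{4}$$

To explain the correction, let $\mathcal V$ be the space of square-summable trajectories starting at zero. Each $\mathcal N_K$ maps the input sequences bijectively onto $\mathcal V$, with inverse $(x,u)\mapsto u+Kx$. Define $Y=Y(\theta)=\mathcal N_2\mathcal N_1^{-1}-I$ on $\mathcal V$.

If $v$ is an impulse at time 0, then $\mathcal N_1^{-1}\mathcal N_bv$ equals $v_0$ at time 0 and $(K_1-K_b)L_b^{t-1}B_1v_0$ at times $t\ge1$. Inserting this input in (1) and using time invariance gives, for every $\xi=\mathcal N_bv$,
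$$\langle\xi,C_b\mathcal O_bx\rangle+\tfrac1n\langle Y\xi,C_{2b}\mathcal O_bx\rangle=-\sum_tv_t^\top\tilde E_bL_b^tx. \tag{5}$$
Thus $\tilde E_b$ is a regulator gradient plus a term of order $1/n$. Since $\mathcal N_1^{-1}\mathcal N_b$ is invertible, $\tilde E_b=0$ if and only if $E_b=0$.

When the mode $b$ is fixed, we often drop its index. We use the norm $|x|_{P^\circ}$ for initial states, $\|v\|^2=\sum_t|v_t|^2_{F^\circ}$ for inputs, and $\|\xi\|_b^2=\langle\xi,C_b\xi\rangle$ for trajectories. For a $d_u\times d_x$ matrix $Z$, define
$$\mathcal S_Z^Kx=(ZL_K^tx)_{t\ge0},\qquad (\mathcal G_Zv)_t=\sum_{s<t}ZL_{K^\circ}^{t-s-1}B_1v_s .$$
Completion of squares and comparison of inputs give, respectively,
$$\|\mathcal O_{K^\circ}x+\mathcal N_{K^\circ}v\|_b^2=|x|_{P^\circ}^2+\|v\|^2, \tag{6}$$
$$\mathcal O_K=\mathcal O_{K'}-\mathcal N_{K'}\mathcal S^K_{K-K'} . \tag{7}$$
Finally, put
$$[Z]_b=\|\mathcal S_Z^{K_b^\circ}\|,\qquad \mathrm d(\theta,\theta')=\max_b[K_b-K_b']_b,\qquad r=\frac1{16\Lambda},$$
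and let $\mathcal B=\{\theta:\mathrm d(\theta,\theta^\circ)\le r\}$. Each $[\cdot]_b$ is a norm, so $\mathcal B$ is compact and convex. Lemmas 2–5 are stated under Assumptions 1 and 2.

**Lemma 2 (Gain bound).** For any Euclidean norm on the range of $Z$, one has $\|\mathcal G_Z\|\le\Lambda\|\mathcal S_Z^{K^\circ}\|$.

*Proof.* See Appendix A. ∎

**Lemma 3 (Stability of the ball).** If $[K-K^\circ]\le r$, then $K$ is stable and $\mathcal N_K=\mathcal N_{K^\circ}W_K$, where $W_K=(I+\mathcal G_{K-K^\circ})^{-1}$. Moreover,
$$\|W_K-I\|\le\tfrac1{15},\qquad F^\circ\preceq F(K)\preceq\tfrac{226}{225}F^\circ,\qquad \tfrac{14}{15}[Z]\le\|\mathcal S_Z^K\|\le\tfrac{16}{15}[Z].$$
Conversely, a stable $K$ with $P(K)\preceq(1+(17\Lambda)^{-2})P^\circ$ satisfies $[K-K^\circ]\le r$.

*Proof.* See Appendix B. ∎

**Lemma 4 (Reaction of the other players).** For $\theta,\theta'\in\mathcal B$, in the operator norm induced by either $\|\cdot\|_1$ or $\|\cdot\|_2$,
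$$\|Y(\theta)\|\le2.2\kappa,\qquad \|Y(\theta)-Y(\theta')\|\le2.3\kappa\Lambda\,\mathrm d(\theta,\theta'),\qquad (1+\sigma)\|Y(\theta)\|\le n/10 .$$
Furthermore, $H(v)\ge\frac14\sum_t|v_t|^2_{F_1^\circ}$ throughout $\mathcal B$.

*Proof.* See Appendix C. ∎

**Lemma 5 (One corrected step).** If $\theta\in\mathcal B$ and $\theta^+$ is given by (4), then
$$\mathrm d(\theta^+,\theta^\circ)\le0.3\,\mathrm d(\theta,\theta^\circ)+2.6\chi/n. \tag{8}$$
If also $\theta^*\in\mathcal B$ and $E(\theta^*)=0$, then $\mathrm d(\theta^+,\theta^*)\le\frac12\mathrm d(\theta,\theta^*)$.

*Proof.* See Appendix D. ∎

**Theorem 1 (Existence and global convergence).** Under Assumptions 1 and 2:

1. The ball $\mathcal B$ contains exactly one SPNE $\theta^*$, and $\mathrm d(\theta^*,\theta^\circ)\le4\chi/n$.
2. Let $\theta_0=(K_1^0,K_2^0)$ be any stable policy and put $\tau_0=\max_b\lambda_{\max}(Q_b^{-1}P_b(K_b^0))$. If $k_0\ge\tau\ln(400\Lambda^2\tau_0)$, then all iterates are stable and
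$$\mathrm d(\theta_{k_0+k},\theta^*)\le2^{-k},\qquad k\ge0 .$$
3. The policy $\theta_{k_0+k}$ is $O(4^{-k})$-Nash.

Since $\tau\le\tau_0$, one may take $k_0=\lceil\tau_0\ln(1600d_x^2\tau_0)\rceil$.

*Proof.* Assumption 2 gives $2.6\chi/n\le0.42r$. By (8), the continuous map (4) sends $\mathcal B$ into itself. Brouwer's theorem provides a fixed point $\theta^*$, at which $E=0$. It is an SPNE by Lemmas 1 and 4. Lemma 5 gives uniqueness in $\mathcal B$, and (8) bounds its distance from $\theta^\circ$.

For the warm-up, note that $E_b(K,K)=R_bK-B_1^\top P_b(K)L_K$. Hence (3) reads $K^+=F(K)^{-1}B_1^\top P(K)A_1$. By [14], this step preserves stability and $P(K^+)\preceq P(K)$. Since $K^+$ minimizes the one-step cost with continuation $P(K)$,
$$P(K^+)-P^\circ\preceq L_{K^\circ}^\top(P(K)-P^\circ)L_{K^\circ}.$$
Also $L_{K^\circ}^\top P^\circ L_{K^\circ}\preceq P^\circ-Q_b\preceq(1-1/\tau)P^\circ$. Let $g_k$ be the least number such that $P(K)\preceq(1+g_k)P^\circ$ at iteration $k$. Then
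$$g_0\le\tau_0-1,\qquad g_{k+1}\le(1-1/\tau)g_k. \tag{9}$$
Thus $g_{k_0}\le(20\Lambda)^{-2}$, and Lemma 3 places $\theta_{k_0}$ in $\mathcal B$. Lemma 5 now proves the second claim.

By (2) and Lemma 4, a deviation from $\theta\in\mathcal B$ gains at most
$$4\,\mathbb E\sum_t|E_1x_{1,t}+E_2x_{2,t}|^2_{(F_1^\circ)^{-1}} .$$
This is $O(\mathrm d(\theta,\theta^*)^2)$, because $E$ is smooth on $\mathcal B$ and vanishes at $\theta^*$. ∎

### B. Model-free solution using policy optimization

The learner now observes only its state, the average state and its own cost. As in [1], the other players adopt the policy being evaluated. They also apply the probes described below.

**Assumption 3.** Episodes can be restarted independently. Initial states and noises have finite sixth moments, and $\Sigma=\mathbb E[\mathbf x\mathbf x^\top]\succ0$, where $\mathbf x=(x_{1,0},x_{2,0})$.

Let $\zeta,\zeta'\in\{\pm1\}^{d_u}$ and $s\in\{\pm1\}$ be independent and uniform. Consider two experiments.

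- **Gradient.** Run $(K_b,K_b)$, with the learner adding $s\zeta$ at time 0, and record $z_t=sx^i_t$. Then run $\theta$, with the learner adding $\zeta$ at time 0 and $(K_1-K_b)z_t$ at times $t\ge1$. Let $\hat J$ and $\mathbf x$ be the discounted cost and initial state of this second episode.
- **Curvature.** Run $(K_b,K_b)$, with the learner adding $\zeta+\zeta'$ at time 0. At that time, each other player adds $-\zeta'/(n-1)$ if $b=1$, and $\zeta'$ if $b=2$. Let $\hat J'$ be the learner's discounted cost.

**Lemma 6 (Unbiased estimates).** The $b$-th block of $-\frac12\mathbb E[\hat J\zeta\mathbf x^\top]\Sigma^{-1}$ is $\tilde E_b(\theta)$, and $\frac12\mathbb E[\hat J'\zeta\zeta'^\top]=F_b(K_b)$.

*Proof.* We have $z_t=L_b^{t-1}B_1\zeta+s\omega_t$, with $\omega$ independent of $(\zeta,s)$. The cost $\hat J$ is quadratic in $\zeta$, $s\omega$, $\mathbf x$ and the noise. By symmetry and independence, only the term bilinear in $(\zeta,\mathbf x)$ contributes to the expectation. By (5), its mode-$b$ part is $-2\zeta^\top\tilde E_bx_{b,0}$.

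In the second experiment, $\zeta'$ excites mode $b$ alone. The term bilinear in $(\zeta,\zeta')$ is therefore $2\zeta^\top F_b(K_b)\zeta'$. ∎

**Theorem 2 (Model-free global convergence).** Let Assumptions 1–3 hold and let $\theta_0$ be stable. With $\tilde O(\varepsilon^{-1}\ln(1/\delta))$ episodes of length $O(\ln(1/\varepsilon))$, the estimated updates (3)–(4) return, with probability at least $1-\delta$, an $\varepsilon$-Nash policy $\theta$ with $\mathrm d(\theta,\theta^*)^2\le\varepsilon$.

The constants depend only on upper bounds for the dimensions, $\|A\|$, $\|B\|$, $\|C\|$, $\|C_b^{-1}\|$, $\|\Sigma^{-1}\|$, $\tau_0$, $(1-\gamma)^{-1}$ and the sixth moments. They do not otherwise depend on $n$.

*Proof.* Consider the stable policies with $P_b(K_b)\preceq(1+\tau_0)P_b^\circ$ for both $b$. By (6), (7) and Lemma 3, they include $\mathcal B$. On this set, the Lyapunov equations bound the gains and give uniform geometric decay of $L_b^t$. Hence $P_b$ and $E_b$ are Lipschitz on a uniform neighborhood of the set.

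By the Hölder and Minkowski inequalities, the variables in Lemma 6 have bounded variance there. Truncating an episode causes a geometrically small bias. Estimate the two expectations and $\Sigma$ by entrywise medians of means. An update then has error at most $e$, with probability $1-\delta'$, after $O(e^{-2}\ln(1/\delta'))$ episodes of length $O(\ln(1/e))$. This covers (3) as well, since $E_b=\tilde E_b$ when the two gains coincide.

On these events, (9) becomes $g_{k+1}\le(1-1/\tau)g_k+O(e)$. For small $e$, the warm-up stays in the above set and ends with $g_{k_0}\le(17\Lambda)^{-2}$. If $e\le r/4$, then (8) keeps the later iterates in $\mathcal B$, and Lemma 5 gives $\mathrm d(\theta_{k_0+k},\theta^*)\le2^{-k}+2e$.

Take $e$ to be a small multiple of $\sqrt\varepsilon$, $k=\lceil\log_2(1/e)\rceil$ and $\delta'=\delta/(k_0+k)$. The last estimate in the proof of Theorem 1 gives the Nash property. ∎

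### C. Sharpness of the threshold

The obstruction comes from the following matrices.

**Lemma 7.** There is an absolute constant $c$ with the following property. For every large $T$ divisible by 4, there are a unit lower triangular matrix $D$ and symmetric matrices $\Pi,\Gamma$, all of order $N=T^2$, such that $(\Pi+D^\top\Gamma)D$ is upper triangular and invertible, and
$$c^{-1}I\preceq\Pi\preceq cI,\qquad \|\Gamma\|\le c/\ln T,\qquad \|D\|\ge(\ln T)/c .$$

*Proof.* See Appendix E. ∎

**Theorem 3 (Sharpness).** There is an absolute constant $c_0>0$ for which games with the following properties exist. They satisfy Assumption 1, $\kappa\le1/c_0$ and $n\ge c_0\chi\Lambda$, and $\Lambda$ is arbitrarily large. Yet the algorithm started at $\theta_0=0$ does not converge to an SPNE for any $k_0$.

*Proof.* **Embedding.** Let the state consist of layers $x^{(s)}\in\mathbb R^{s+1}$, $0\le s\le N+1$. The scaled dynamics are $x^{(0)}_+=0$ and $x^{(s)}_+=(x^{(s-1)},u^{(s)})$, with scalar actions $u^{(s)}$. The system thus runs overlapping copies of a game with $N+1$ stages.

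Let every $C_{ab}$ equal $N^{-2}I$ on the actions and on all layers but the last. Choose its last block so that the total weight of one copy is a prescribed matrix $\Pi_{ab}$. This block is $\Pi_{ab}+O(1/N)$.

Call a policy *layered* if each $u^{(s)}$ depends only on layer $s-1$. Such policies are stable and form a closed set. They make $M_{ab}$, $P_b$, $X_b$ and $F_b$ block diagonal, so (3) and (4) preserve them. It suffices to arrange that no layered policy has $E=0$.

Write the gains as strictly lower triangular matrices $k_b$, indexed by $0,\dots,N+1$, and let $D_b=(I+k_b)^{-1}$. By (1), $E=0$ holds exactly when both matrices
$$U_b=\sum_ap_aD_a^\top\Pi_{ab}D_b$$
are upper triangular. The condition on row $s$ says that the pivot $(U_b)_{ss}$ times row $s$ of $k_b$ equals a certain vector. Both the pivot and that vector depend only on the gains of later stages. So backward induction determines the gains uniquely as long as the pivots are nonzero.

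**Choice of weights.** Take the matrices of Lemma 7 and a unit vector $z$ with $|D^{-\top}z|=1/\|D\|$. Put $y=\Pi^{-1}z$ and $g=-\frac12D^{-\top}z-\Gamma y$, so that $|g|=O(1/\ln T)$. Set $\Pi_{11}=I$, $\Pi_{12}=\Pi_{21}=\hat\Pi$ and $\Pi_{22}=n\hat\Gamma$, where
$$\hat\Pi=\begin{pmatrix}1&h&0\\h&\pi_0&-z^\top/2\\0&-z/2&\Pi\end{pmatrix},\qquad \hat\Gamma=\begin{pmatrix}0&0&0\\0&0&g^\top\\0&g&\Gamma\end{pmatrix}.$$
At $1/n=0$ we have $U_1=D_1^\top D_1$ and $U_2=(D_1^\top\hat\Pi+D_2^\top\hat\Gamma)D_2$. The conditions on rows $s\ge2$ are then solved, with nonzero pivots, by
$$D_1=I,\qquad D_2=\begin{pmatrix}1&0&0\\0&1&0\\0&y&D\end{pmatrix}.$$
The remaining pivot is $(U_2)_{11}=\pi_0-\frac12z^\top y+2g^\top y+y^\top\Gamma y$.

By continuity, the gains of stages $s\ge2$ remain uniquely determined for large finite $n$. They do not depend on $\pi_0$ or $h$, and they ignore coordinate 0. Choose $\pi_0$ to make $(U_2)_{11}=0$. The stage-1 condition then reads $p_1h=0$, which fails for $h>0$.

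**Size of the parameters.** For large $T$ and then large $n$, we have $\pi_0=\frac12z^\top\Pi^{-1}z+o(1)$. A Schur complement shows that $\hat\Pi$ is uniformly positive definite for a small absolute constant $h>0$.

On the last layer, $C_1=I+o(1)$ and $C_2=\hat\Pi+o(1)$, and elsewhere they coincide. Hence Assumption 1 holds, $\kappa=O(1)$ and $\chi=O(n/\ln T)$. Comparison with the zero gain shows that $P_b^\circ$ is bounded. It is also bounded below on layer $N$, where $Q_b=N^{-2}I$. Therefore $\tau\asymp N^2$, $\Lambda\asymp\ln T$ and $\chi\Lambda=O(n)$. ∎

The same proof defeats any method whose iterates remain layered.

### D. Coupled dynamics with scalar actions

We now drop Assumptions 1 and 2 and take $d_u=1$. Given a stable $\theta_0$ and $\lambda\in[0,1]$, define $E^\lambda$ through (1), with $C_{ab}$ replaced by
$$C^\lambda_{ab}=\lambda C_{ab}+(1-\lambda)\mathbf 1_{a=b}\,[K_b^0,1]^\top[K_b^0,1].$$
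The added term penalizes departures from $\theta_0$.

**Theorem 4 (Arbitrary population and coupling).** Let $d_u=1$, $n\ge2$ and $C\succ0$, and let both pairs $(A_b,B_b)$ be controllable. Then a stable SPNE exists. Moreover, for almost every stable $\theta_0$, the stable solutions of $E^\lambda(\theta)=0$ contain a smooth curve that starts at $(\theta_0,0)$ and converges to a point $(\theta^*,1)$, where $\theta^*$ is an SPNE.

*Proof.* **Compactness.** The transfer function of $\mathcal N_b$ is $\nu_b/q_b$, where
$$q_b(z)=\det(zI-L_b),\qquad \nu_b(z)=\big(\operatorname{adj}(zI-A_b)B_b,\ \det(zI-A_b)\big).$$
The vector $\nu_b$ does not depend on $K_b$. Also $[K_b^0,1]\nu_b=q_b^0$, the characteristic polynomial under $\theta_0$, has no zero on the unit circle.

If $E^\lambda=0$, then (1) shows that impulses at distinct times are orthogonal for the form $H$ built from $C^\lambda$. Its symbol
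$$f=\sum_{a,b}p_ap_b(\nu_a/q_a)^*C^\lambda_{ab}(\nu_b/q_b)$$
is therefore constant on the circle. This is a game analogue of Kalman's return-difference identity. For some $m>0$ independent of $\theta$ and $\lambda$, we have on the circle
$$m\sum_b|q_b|^{-2}\le f\le m^{-1}\sum_b|q_b|^{-2}.$$
The monic polynomial $q_1q_2$ has modulus at least 1 somewhere on the circle, while $|q_b|\le2^{d_x}$ everywhere on it. Thus $f\le2\cdot4^{d_x}/m$, which bounds both $|q_b|$ below on the whole circle. By controllability, $K_b\mapsto q_b$ is an affine bijection. All zeros of $E^\lambda$, $0\le\lambda\le1$, therefore lie in one compact set of stable policies.

**Transversality.** The numbers $-E_b^0L_b^tB_b/p_b$, $t\ge0$, are the Fourier coefficients of positive index of $|q_b^0/q_b|^2$. So $E_b^0=0$ exactly when this function is constant. For stable monic polynomials, this means $q_b=q_b^0$.

A variation $\dot q_b^0$ leaves $E_b^0$ unchanged to first order only if $|q_b^0/q_b|^2\operatorname{Re}(\dot q_b^0/q_b^0)$ is constant. The second factor has mean zero, so the constant is zero and $\dot q_b^0=0$. Hence $\partial E^\lambda/\partial\theta_0$ is invertible for $\lambda<1$. Since $E^0$ vanishes whenever $\theta=\theta_0$, its derivative in $\theta$ is also invertible there.

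**Continuation.** We argue as in [17]. By the parametric Sard theorem, for almost every $\theta_0$ the zeros with $0\le\lambda<1$ form a one-dimensional manifold whose only boundary point is $(\theta_0,0)$. The component of this point is a closed, noncompact half-line, so the compactness above forces $\lambda\to1$ along it. Being bounded and semialgebraic, it has a limit. The limit is stable and satisfies $E=0$. Since $C\succ0$ gives $H\ge0$, it is an SPNE. ∎

## IV. Examples

Both examples are analytical and have uncorrelated modes. The natural and plain updates of [1] are then $K_b^+=K_b-2\eta E_b$ and $K_b^+=K_b-2\eta E_b\Sigma_b$, where $\Sigma_b$ is the discounted second moment of mode $b$.

**Example 1.** Take $n=4$, scalar states and actions, $A=B=\bar A=\bar B=0$, and
$$Q=\bar Q=1,\qquad S^x=0,\qquad R=2,\qquad S^u=-3,\qquad \bar R=6 .$$
Let the initial states and noises be i.i.d. standard normal. Then $C\succ0$, $E_1=\frac54K_1$ and $E_2=-\frac14K_2$. On every horizon, the unique solution is $\theta^*=0$.

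In the notation of [1], $F_n=\frac54$ and $\bar F_n=-\frac14$, so every hypothesis of [1, Theorem 2] holds. However, for every $\eta>0$, both updates multiply $K_2$ by a constant larger than one. If $K_2^0\ne0$, the cost tends to infinity.

**Example 2.** The uncorrected updates can also fail under Assumptions 1 and 2. Let $A_1$ be the $4\times4$ down-shift and $B_1=e_1$. Put $\mu=0.9+0.3\mathrm i$, and let $h\in\mathbb R^4$ list the coefficients of
$$h(z)=(1-\mu z)(1-\bar\mu z)(1-0.8z).$$
Take $Q=I$, $R=1$, $Q+S^x=hh^\top+\delta I$ and $R+S^u=\delta$. Choose $\bar Q,\bar R$ large enough that $C\succ0$. For fixed $\delta>0$, Theorem 1 applies to all large $n$, and $\theta^*$ tends to the value of $\theta^\circ$ at $n=\infty$.

In this limit, $K_1^\circ=0$ and $E_1$ does not depend on $K_2$. Write $L=L_{K_2^\circ}$ and $w(z)=\det(I-zL)$. The impulse response of $\mathcal N_{K_2^\circ}^{-1}\mathcal N_{K_1^\circ}$ consists of the coefficients of $w$. By (1), (6) and (7), the derivative of $E_2$ in $K_2$ is therefore $\Delta\mapsto F_2^\circ\Delta\,w(L)$.

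On the unit circle, $F_2^\circ|w|^2=|h|^2+5\delta$, so $w\to h$ as $\delta\to0$. Moreover,
$$\operatorname{Re}h(\mu)=0.1\operatorname{Re}[(0.28-0.54\mathrm i)(0.28-0.24\mathrm i)]=-0.00512 .$$
For small $\delta$, then, $L$ has an eigenpair $(\mu',y)$ with $\operatorname{Re}w(\mu')<0$.

Let the initial state and noise of mode 2 have second moment $\operatorname{Re}(yy^*)+\delta'I$. As $\delta'\to0$, the trace of $w(L)\Sigma_2$ tends to a positive multiple of $\operatorname{Re}w(\mu')$. So both $w(L)$ and $w(L)\Sigma_2$ have an eigenvalue with negative real part. By continuity, for all large $n$ and every $\eta>0$, the equilibrium $\theta^*$ is linearly unstable under both updates of [1].

## V. Conclusions

For deep structured games coupled through their costs, a corrected policy gradient converges globally to an exact subgame perfect equilibrium. The required population is explicit, is bounded independently of the dynamics, and has the optimal order for this method in the worst case.

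Some questions remain open. Uniqueness is proved only inside $\mathcal B$. Theorem 3 attains the logarithmic branch of $\Lambda$, so it does not show that linear growth in $d_x$ is necessary. For coupled dynamics, Theorem 4 requires scalar actions and gives no rate.

## Appendix A. Proof of Lemma 2

Choose coordinates in which $P^\circ$, $F^\circ$ and the output weight are identities, and normalize $\|\mathcal S_Z^{K^\circ}\|=1$. Write $L=L_{K^\circ}$ and $B=B_1$.

Completing the square in one step shows that $|x|^2+|v|^2-|Lx+Bv|^2$ is the stage cost, which is nonnegative. Hence $LL^\top+BB^\top\preceq I$, and
$$\sum_tL^tBB^\top L^{t\top}\preceq I,\qquad \sum_tL^{t\top}Z^\top ZL^t\preceq I,\qquad \|L\|^2\le1-1/\tau .$$
The norm of $\mathcal G_Z$ is $\max_{|z|\le1}\|G(z)\|$, where $G(z)=zZ(I-zL)^{-1}B$.

For the dimension bound we follow [15]. Given complex unit vectors $y,v$, put $a_t=|y^*ZL^t|$ and $b_t=|L^tBv|$. Taking traces above gives $\sum a_t^2\le d_x$ and $\sum b_t^2\le d_x$. Splitting into even and odd powers yields
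$$\sum_k|y^*ZL^kBv|\le\sum_ta_t(b_t+b_{t+1})\le2d_x .$$

For the logarithmic bound, note that $G'(z)=Z(I-zL)^{-1}\cdot(I-zL)^{-1}B$. Each factor has norm at most $(1-|z|^2)^{-1/2}$ by Cauchy–Schwarz, and at most $(1-\|L\|)^{-1}\le2\tau$. Since $G(0)=0$, integrating along a radius and splitting at $1-1/(8\tau^2)$ gives
$$\|G(z)\|\le\int_0^1\min\{(1-s^2)^{-1},4\tau^2\}\,ds\le\tfrac12\ln(16\tau^2)+\tfrac12\le2+\ln\tau .\qquad∎$$

## Appendix B. Proof of Lemma 3

Let $\Delta=K-K^\circ$. Lemma 2 gives $\|\mathcal G_\Delta\|\le1/16$. With $G$ its transfer function,
$$\det(I-zL_K)=\det(I-zL_{K^\circ})\det(I+G(z))\ne0\qquad(|z|\le1),$$
so $K$ is stable. The identity $\mathcal N_K^{-1}\mathcal N_{K^\circ}=I+\mathcal G_\Delta$ gives the claims about $W_K$.

For an impulse $v$, strict causality of $W_K-I$ gives
$$v_0^\top F(K)v_0=\|W_Kv\|^2=\|v\|^2+\|(W_K-I)v\|^2 ,$$
which bounds $F(K)$.

Applying $Z$ to the state component of (7) gives $\mathcal S_Z^K=\mathcal S_Z^{K^\circ}-\mathcal G_Z\mathcal S_\Delta^K$. Taking $Z=\Delta$ shows that $\|\mathcal S_\Delta^K\|\le1/(15\Lambda)$. For general $Z$, it follows that $\|\mathcal S_Z^K-\mathcal S_Z^{K^\circ}\|\le[Z]/15$.

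For the converse, (6) and (7) give $\|\mathcal S_\Delta^Kx\|^2=x^\top(P(K)-P^\circ)x$. Since $\mathcal S_\Delta^{K^\circ}=(I+\mathcal G_\Delta)\mathcal S_\Delta^K$, we obtain $[\Delta]\le(1+\Lambda[\Delta])/(17\Lambda)$. This is $[\Delta]\le r$. ∎

## Appendix C. Proof of Lemma 4

Because $\Lambda\ge2$ and $\chi=\kappa-1+\kappa\sigma$, Assumption 2 implies
$$\frac{(\kappa-1)\Lambda}{n}\le0.01,\qquad \frac{\kappa\sigma\Lambda}{n}\le0.01,\qquad \frac{\kappa\sigma}{n}\le0.005,\qquad \frac\kappa n\le0.505. \tag{10}$$
An operator on $\mathcal V$ of norm $a$ from $\|\cdot\|_1$ to $\|\cdot\|_2$ has norm at most $a/\sqrt\alpha$ in either single norm. Also, $C_2\preceq\beta C_1$ implies $P_2^\circ\preceq\beta P_1^\circ$ and $F_2^\circ\preceq\beta F_1^\circ$. Now
$$I+Y=\mathcal N_{K_2^\circ}W_{K_2}W_{K_1}^{-1}\mathcal N_{K_1^\circ}^{-1},$$
where each $W_{K_b}$ belongs to mode $b$ and the outer factors are isometries. Hence $\|Y\|\le1+\frac{17}{15}\kappa\le2.2\kappa$. By Lemma 2 and the resolvent identity, the Lipschitz constant of $Y$ is at most
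$$\kappa\Lambda\Big[\big(\tfrac{16}{15}\big)^2\tfrac{17}{16}+\tfrac{16}{15}\Big]\le2.3\kappa\Lambda .$$

Next, let $Z=K_1^\circ-K_2^\circ$. By (7),
$$\eta:=(\mathcal O_{K_1^\circ}-\mathcal O_{K_2^\circ})x=-\mathcal N_{K_2^\circ}\mathcal S_Z^{K_1^\circ}x .$$
By (6), $\mathcal O_{K_b^\circ}x$ is $C_b$-orthogonal to $\mathcal V$. Therefore
$$\|\eta\|_2^2=\langle\eta,(C_2-\sqrt{\alpha\beta}\,C_1)\mathcal O_{K_1^\circ}x\rangle\le(\sqrt\beta-\sqrt\alpha)\|\eta\|_2\,|x|_{P_1^\circ},$$
where the inequality follows by diagonalizing $C_1$ and $C_2$ simultaneously.

We have $Y(\theta^\circ)=\mathcal N_{K_2^\circ}\mathcal G_Z\mathcal N_{K_1^\circ}^{-1}$, with $\mathcal G_Z$ taken in mode 1. Lemma 2 with output weight $F_2^\circ$ then gives $\|Y(\theta^\circ)\|\le(\kappa-1)\Lambda$. Combining these bounds with (10),
$$\frac{(1+\sigma)\|Y\|}{n}\le0.01+\frac{2.3\cdot0.505}{16}+2.2\cdot0.005<0.1 .$$

Finally, $C_2=p_1C_{21}+p_2C_{22}\preceq(1+\sigma)(p_1C_1+p_2C_2)$. With (10), this yields $C_2\preceq1.02(1+\sigma)C_1$. Put $\xi=\mathcal N_1v$ and $\psi=Y\xi/n$, so that $(1+\sigma)\|\psi\|_1\le0.1\|\xi\|_1$. Then
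$$H(v)=p_1\|\xi\|_1^2+p_2\|\xi\|_2^2+2\langle\psi,C_2\xi\rangle+\langle\psi,C_{22}\psi\rangle\ge(0.5-0.204-0.011)\|\xi\|_1^2 .$$
Since $\|\xi\|_1\ge\frac{16}{17}\|v\|$ in the norms of mode 1, we get $H(v)\ge\frac14\|v\|^2$. ∎

## Appendix D. Proof of Lemma 5

Let $(\theta',Y')$ be either $(\theta^\circ,0)$ or $(\theta^*,Y(\theta^*))$, and put $\varrho=\mathrm d(\theta,\theta')$. Fix $b$ and $x$ with $|x|_{P^\circ}=1$. In both cases, by (6) or (5),
$$\langle\xi,C_b\mathcal O_{K'}x\rangle+\tfrac1n\langle Y'\xi,C_{2b}\mathcal O_{K'}x\rangle=0\qquad(\xi\in\mathcal V).$$
Set $s=\mathcal S^K_{K-K'}x$, $v=\mathcal S^K_{K^+-K'}x$ and $\xi=\mathcal N_Kv$. Subtracting the last identity from (5), and using (4) and (7), gives
$$\begin{aligned}\langle v,F(K)v\rangle={}&\big(\langle v,F(K)s\rangle-\langle W_Kv,F^\circ W_{K'}s\rangle\big)-\tfrac1n\langle Y\xi,C_{2b}\mathcal N_{K'}s\rangle\\&+\tfrac1n\langle(Y-Y')\xi,C_{2b}\mathcal O_{K'}x\rangle .\end{aligned}$$
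The left side is at least $\|v\|^2$. By Lemmas 3 and 4, the first line on the right is at most
$$\Big[\tfrac{32}{225}+\tfrac1{10}\big(\tfrac{16}{15}\big)^2\Big]\|v\|\|s\|\le0.28\,\varrho\,\|v\| .$$

For the last term, let $t=\|\mathcal S^{K'}_{K'-K^\circ}\|\le1/(15\Lambda)$. Write $C_{2b}=C_b+(C_{2b}-C_b)$. Then (6) and (7) give
$$|\langle\eta,C_{2b}\mathcal O_{K'}x\rangle|\le\big(t+\sigma\sqrt{1+t^2}\big)\|\eta\|_b\qquad(\eta\in\mathcal V).$$
In the first case, $t=0$ and the last term is at most $\frac{16}{15}\cdot2.2\,(\chi/n)\|v\|$. In the second case, (10) bounds it by
$$\tfrac{16}{15}\cdot2.3\,\varrho\Big(\frac{\kappa}{15n}+1.01\frac{\kappa\sigma\Lambda}{n}\Big)\|v\|\le0.11\,\varrho\,\|v\| .$$
Divide by $\|v\|$ and maximize over $x$. Lemma 3 gives $[K^+-K']\le\frac{15}{14}\|\mathcal S^K_{K^+-K'}\|$. The resulting bounds are $0.3\varrho+2.6\chi/n$ and $0.42\varrho$, respectively. ∎

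## Appendix E. Proof of Lemma 7

**A triangular matrix that is almost symmetric.** Let $\ell$ be the $T\times T$ matrix with $\ell_{ij}=1/(i-j)$ for $i>j$ and zeros elsewhere. Put $G=I-\epsilon\ell$.

For $k<\sqrt T$, the first column of $\ell^k$ sums to at least $(\frac12\ln T)^k$. At $\epsilon=4/\ln T$, this gives $\|G^{-1}\|\ge2^k/\sqrt T$. By continuity, we can choose $\epsilon\le4/\ln T$ with $\|G^{-1}\|=\ln T$. Then $\|G\|=O(1)$. Hilbert's inequality $\|\ell-\ell^\top\|\le\pi$ gives $\|G-G^\top\|=O(1/\ln T)$.

**A triangular matrix that almost rotates a plane.** Write $\approx$ for equality up to an error of norm $T^{-1/2}(\ln T)^{O(1)}$. Let $S$ be the $T\times T$ down-shift and $J=(I+S/\sqrt3)^3$. Both $J$ and $J^{-1}$ have bounded norm.

Let $V$ have the two orthonormal columns $\sqrt{2/T}\cos(\pi k/2)$ and $\sqrt{2/T}\sin(\pi k/2)$, $1\le k\le T$. With $\Omega$ the rotation by $\pi/2$, we have $SV\approx V\Omega$ and $S^\top V\approx-V\Omega$. Hence
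$$JV\approx\rho V\Omega,\qquad J^\top V\approx-\rho V\Omega,\qquad \rho=(2/\sqrt3)^3 .$$
Put $\Psi=VV^\top$ and $\Theta=V\Omega V^\top$. Then $\Psi$ approximately commutes with $J^{-\top}$, and
$$J^\top\Theta\approx\rho\Psi,\qquad \Psi(JJ^\top)^{-1}\approx\rho^{-2}\Psi .$$

**Combination.** Define
$$\tilde G=I-\epsilon\,\ell\otimes\Psi,\qquad \tilde J=I\otimes J,\qquad D=\tilde J\tilde G^{-1},$$
$$\Pi_0=(\tilde J\tilde J^\top)^{-1},\qquad \Gamma=\rho^{-3}(G-G^\top)\otimes\Theta .$$
The matrix $D$ is unit lower triangular and $\|D\|\asymp\ln T$. The matrix $\Gamma$ is symmetric, being a tensor product of two antisymmetric matrices, and $\|\Gamma\|=O(1/\ln T)$.

The relations above give $\tilde J^\top\Gamma\approx(\tilde G-\tilde G^\top)\Pi_0$. Consequently,
$$(\Pi_0+D^\top\Gamma)D\approx\tilde G^{-\top}\tilde G\tilde J^{-\top}\tilde G^{-1}\approx\tilde G^{-\top}\tilde J^{-\top},$$
and the last matrix is unit upper triangular.

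Let $\mathcal L$ be the strictly lower triangular part of $D^\top(\Pi_0+D^\top\Gamma)D$. Triangular truncation of $N\times N$ matrices has norm $O(\ln N)$ for the spectral norm [16], so $\mathcal L\approx0$. Set
$$\Pi=\Pi_0-D^{-\top}(\mathcal L+\mathcal L^\top)D^{-1}\approx\Pi_0 .$$
Then $D^\top(\Pi+D^\top\Gamma)D$ is exactly upper triangular, with diagonal entries $1+o(1)$. The same holds after multiplying on the left by $D^{-\top}$, which proves the lemma. ∎
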